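# Secretary Problems with an Unknown Number of Candidates under Downward-Closed Constraints: Tight Bounds, and When Prior Information Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secretary problem under an arbitrary downward-closed constraint when $N$, the number of candidates, is unknown. Candidates arrive in random order, feasibility can be tested on those that have arrived, and computation is unrestricted. The goal is to maximize the total accepted weight.

Given only a bound $N\le n$, we determine the optimal competitive ratio up to absolute constants. It is $\Theta(1/\log n)$ for 0/1 weights, the same order as for picking the single best candidate. It is $\Theta((\log\log n)^2/\log^2 n)$ for arbitrary weights. We also give the optimal order for every intermediate range of weights.

When $N$ has a known distribution $\mathbf p$ on $[\sqrt n,n]$, this information is worth at most a factor $O(\log\log n)$ for 0/1 weights. For arbitrary weights, the optimal ratio is $\theta(\mathbf p)/\log n$ up to a factor $O((\log\log n)^2)$, where $\theta(\mathbf p)$ is the single-choice parameter of Zhang and Jaillet.

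## 1. Introduction

Random-order algorithms usually take the number of arrivals as an input, because it tells them when to stop observing and start accepting. In practice this number is rarely known. For a single choice, the resulting loss is well understood. If only $N\le n$ is known, the best candidate can be picked with probability $\Theta(1/\log n)$ (Abdel-Hamid et al., 1982; Hill & Krengel, 1991). If $N\sim\mathbf p$, Zhang and Jaillet (2023) show that the optimal probability lies between $\theta(\mathbf p)/e$ and $\theta(\mathbf p)$, where
$$\theta(\mathbf p)=\max_{t\ge1}\ \sum_{m\ge t}\frac tm\,p_m .$$
They propose studying other online optimization problems with unknown horizons.

We consider the selection of a set of candidates under an arbitrary downward-closed constraint. This includes matchings, knapsacks and packing problems with many resources. Such constraints cost roughly a factor $\log n$ even when $N$ is known. An unknown horizon also costs a factor $\log n$, and the standard approach of guessing the horizon pays both. We ask whether the two losses really multiply. The answer depends on the weights.

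a) **0/1 weights.** The losses do not multiply. A ratio $\Omega(1/\log n)$ is achievable from the bound $N\le n$ alone, and this is optimal.

b) **Arbitrary weights.** The losses do multiply, up to doubly logarithmic factors. The optimal ratio is $\Theta((\log\log n)^2/\log^2n)$.

### 1.1 Comparison with previous work

The single-choice problem with a random horizon goes back to Presman and Sonin (1973). Balseiro et al. (2022) study horizon uncertainty for resource allocation with large budgets, where the known-horizon ratio tends to one.

**Known horizon.** For downward-closed constraints, Babaioff et al. (2007) show that the ratio is $O(\log\log n/\log n)$ even for 0/1 weights. Rubinstein (2016) achieves $\Omega(1/(\log n\log r))$, where $r$ is the largest size of a feasible set. Rubinstein and Singla (2026) achieve $\Omega(1/\log n)$. See also H. Zhang (2026) for recent work on tight bounds.

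**Unknown horizon.** Oveis Gharan and Vondrák (2011) remove knowledge of $N$ by guessing its scale. When $N\le n$, this turns a ratio $\alpha$ into $\Omega(\alpha/\log n)$. By the bound of Babaioff et al., no known-horizon result can give more than order $\log\log n/\log^2 n$ through this reduction. Our guarantees exceed that barrier by a factor of order $\log n/\log\log n$ for 0/1 weights, and $\log\log n$ for arbitrary weights. We know of no earlier impossibility result for this problem with a loss beyond order $\log n$.

**Techniques.** Our strategy interleaves stored sample candidates with new arrivals and updates a reference state reversibly. We take this idea from Singla's (2026) matroid secretary algorithm; see also Abdi et al. (2026) and the stationary contention resolution schemes of Aminian et al. (2026). We treat heavy candidates before light ones, following the big-decisions-first principle of Rubinstein and Singla (2026). Our hard instances exploit the same principle. Log-partition functions and the derivative formula for product measures are standard tools.

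### 1.2 Contribution

The analysis compares the optimum with the *sum* of what can be earned at all time scales, rather than with one correctly guessed scale.

- **A potential whose growth can be collected online.** For unit weights, the potential is the logarithm of the number of feasible subsets of the arrivals. It is at least a constant times the optimum. Its derivative in logarithmic time is at most a constant times the mean size of a random feasible subset. We show that a constant fraction of this mean can be collected online.
- **Weights.** We nest one partition function for each weight class. Wide classes and short acceptance windows give the exact doubly logarithmic factors.
- **Hardness.** We prove a single inequality that bounds the sum of a strategy's ratios over all scales of the horizon. It matches the guarantee for every range of weights, and it also yields bounds for priors.

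### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $S+e=S\cup\{e\}$, $S-e=S\setminus\{e\}$ and $w(S)=\sum_{e\in S}w_e$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants. For $x\ge1$, $n\ge2$ and $W\in[1,\infty]$, let $\bar x=\max\{x,16\}$ and
$$\psi(x)=\frac{\log\bar x}{(\log\log\bar x)^2},\qquad f(n,W)=\log n\cdot\psi(\min\{W,n\}).$$
The function $\psi$ is nondecreasing up to a constant factor.

## 2. Preliminary

### 2.1 Setup

An instance consists of a set $E$ of $N$ candidates, weights $w_e\ge0$, and a family $\mathcal F\subseteq2^E$ of feasible sets. The family contains $\emptyset$ and is closed under taking subsets. Let $\mathrm{OPT}(S)$ be the largest weight of a feasible subset of $S$, and let $\mathrm{OPT}=\mathrm{OPT}(E)$.

Candidates arrive in uniformly random order and are identified only by their arrival positions. A strategy sees each weight on arrival and may test the feasibility of any set of arrived candidates. It accepts or rejects immediately and irrevocably, and the accepted set must remain feasible. It is not told which arrival is the last. Strategies may be randomized and have unlimited computation. The accepted weight is denoted by $\mathrm{ALG}$.

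An instance has *spread at most $W$* if any two positive weights are within a factor $W$. Thus $W=1$ corresponds to 0/1 weights, and $W=\infty$ is no restriction. Let $\rho_m(\mathsf{Str},W)$ be the largest $\rho\in[0,1]$ such that the strategy $\mathsf{Str}$ has $\mathbb E[\mathrm{ALG}]\ge\rho\cdot\mathrm{OPT}$ on every instance with $m$ candidates and spread at most $W$. The optimal ratios under an upper bound and under a prior are
$$V(n,W)=\sup_{\mathsf{Str}}\min_{m\in[n]}\rho_m(\mathsf{Str},W),\qquad V(\mathbf p,W)=\sup_{\mathsf{Str}}\sum_m p_m\,\rho_m(\mathsf{Str},W).$$

### 2.2 An artificial clock

A strategy can draw independent mean-one exponential variables $\xi_1,\xi_2,\dots$ and give the $i$-th arrival the time stamp $\xi_1+\dots+\xi_i$. Let $T=\xi_1+\dots+\xi_{N+1}$, which the strategy does not know. Conditional on $T$, the stamps of the candidates are independent and uniform on $[0,T]$. Internal steps scheduled between two stamps are carried out just before the later arrival is handled.

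If $1\le N\le n$, then $\mathbb P[T>4n]\le1/2$ by Markov's inequality, and $\mathbb P[T<1/2]\le(1-e^{-1/2})^2<1/6$. Hence
$$\mathbb P[1/2\le T\le4n]\ge1/3. \tag{1}$$

In Sections 3.1 and 3.2, all statements before Theorem 3.2 are conditional on $T$. Our strategies discard candidates that have weight zero or are infeasible on their own. When analyzing them, we let $E$ be the set of remaining candidates, assume it is nonempty, and write $w_{\max}$ for its largest weight.

The strategy $\mathsf{Single}(s)$ accepts the first candidate after time $s$ that is heavier than all earlier ones, with ties broken by independent random labels. It obtains $w_{\max}$ if the best candidate arrives after $s$ and the second best, if there is one, arrives before $s$. So for $s\le T$,
$$\mathbb E[\mathrm{ALG}]\ge\frac sT\Big(1-\frac sT\Big)w_{\max}. \tag{2}$$

## 3. Upper bound setting

Our main result is the following.

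**Theorem 3.1.** *For all $n\ge2$ and $W\in[1,\infty]$,*
$$\frac{c}{f(n,W)}\le V(n,W)\le\frac{C}{f(n,W)}.$$
*In particular, $V(n,1)=\Theta(1/\log n)$ and $V(n,\infty)=\Theta((\log\log n)^2/\log^2n)$.*

The two inequalities follow from Theorems 3.2 and 3.3. The proofs for this section are in Appendices A to C.

### 3.1 A potential and its properties

Fix an integer $Q\ge2$. For $\ell\in\mathbb Z$, let $\tau_\ell=Q^{-\ell}$ and define the class
$$E_\ell=\{e:\tau_{\ell+1}<w_e\le\tau_\ell\}.$$
Larger indices mean lighter classes. For $e\in E_\ell$ let $z_e=w_e/\tau_\ell\in(1/Q,1]$, and let $z(B)=\prod_{e\in B}z_e$. For a set $J$, the symbols $J_\ell$, $J_{<\ell}$, $J_{\le\ell}$ and $J_{\ge\ell}$ denote its parts in the indicated classes.

**Definition 3.1.** Let $S\subseteq E$, and let $A\subseteq E_{<\ell}$ be feasible. Set $\Phi_\ell(S,A)=0$ when $\ell$ is beyond the last nonempty class. Otherwise set
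$$\Phi_\ell(S,A)=\tau_\ell\log\sum_{B\subseteq S_\ell:\ A\cup B\in\mathcal F}z(B)\exp\Big(\frac{\Phi_{\ell+1}(S,A\cup B)}{\tau_\ell}\Big). \tag{3}$$
The *potential* is $\Phi(S)=\Phi_{\ell^*}(S,\emptyset)$, where $\ell^*$ is the first nonempty class. A random feasible set $I(S)\subseteq S$ is drawn class by class, from heavy to light, according to
$$\mathbb P[I_\ell=B\mid I_{<\ell}=A]=z(B)\exp\Big(\frac{\Phi_{\ell+1}(S,A\cup B)-\Phi_\ell(S,A)}{\tau_\ell}\Big) \tag{4}$$
for the sets $B$ in (3). Write $\mu_S^\ell(J)=\mathbb P[I(S)_{\le\ell}=J]$ and $\pi_e(S)=\mathbb P[e\in I(S)]$.

A class that does not meet $S$ leaves the recursion unchanged. So $\Phi(S)$ and $\mu_S^\ell$ can be computed from the candidates in $S$ alone. For unit weights, $\Phi(S)$ is the logarithm of the number of feasible subsets of $S$, and $I(S)$ is uniform among them.

**Lemma 3.1.** *The potential is nondecreasing in $S$, and the following hold.*

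1. *$\log2\cdot\mathrm{OPT}(S)\le\Phi(S)\le w(S)$.*
2. *If $e\in S_\ell$, then $\Phi(S)-\Phi(S-e)\le2\tau_\ell\pi_e(S)$ and $\tau_\ell\pi_e(S)\le w_e$.*
3. *If $e\in E_\ell\setminus S$ and $J\subseteq S_{\le\ell}$ is feasible, then $\mu^\ell_{S+e}(J+e)\le z_e\,\mu^\ell_S(J)$.*

For $s\in[0,T]$, let $S^{(s)}$ contain each candidate independently with probability $s/T$. This is the law of the arrivals in a time interval of length $s$. Define
$$\varphi(s)=\mathbb E\,\Phi(S^{(s)}),\qquad g_\ell(s)=\tau_\ell\,\mathbb E\,|I(S^{(s)})_\ell| .$$

**Corollary 3.1.** *The function $\varphi$ is a nondecreasing polynomial on $[0,T]$, and*
$$\log2\cdot\frac sT\,\mathrm{OPT}\le\varphi(s)\le\frac sT\,w(E),\qquad s\varphi'(s)\le2\sum_\ell g_\ell(s),\qquad g_\ell(s)\le\frac sT\,w(E_\ell).$$

### 3.2 A sweeping strategy

We now collect $g_\ell(s)/Q$ online, in a time window of length $s/Q$. The strategy has a scale $s>0$ and a starting class $j$. Its *sample* is the set of arrivals in $(s,2s]$. The *window* of a class $\ell\ge j$ is
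$$\big(\,2s+(\ell-j)s/Q,\ \ 2s+(\ell-j+1)s/Q\,\big].$$
The *phase* of a candidate that arrives in the sample interval or in a window is the relative position, in $(0,1]$, of its stamp within that interval.

> **Algorithm 1: $\mathsf{Sweep}(s,j)$**
>
> Reject all arrivals up to time $2s$. Let $S$ be the sample, and draw $J\sim\mu_S^{j-1}$.
>
> For $\ell=j,j+1,\dots$, do the following in the window of class $\ell$.
>
> 1. Draw $B$ from (4), using the current $S$ and $A=J$. Add $B$ to $J$.
> 2. Process the sample candidates of class $\ell$ and the arriving candidates of class $\ell$ together, in increasing order of phase. Reject arrivals of other classes.
>    - For a sample candidate $e$: if $e\in J$, delete $e$ from both $S$ and $J$ with probability $1/(Qz_e)$.
>    - For an arriving candidate $e$: with probability $\mu^\ell_{S+e}(J+e)\big/\big(z_e\,\mu^\ell_S(J)\big)$, accept $e$ and add it to both $S$ and $J$. Otherwise reject it.

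The two probabilities are at most one, by $z_e>1/Q$ and Lemma 3.1(3). The set $J$ is always feasible and contains every accepted candidate.

**Lemma 3.2.** *If $\ell\ge j$ and the window of class $\ell$ ends by time $T$, then the expected weight that $\mathsf{Sweep}(s,j)$ accepts from class $\ell$ is exactly $g_\ell(s)/Q$.*

To choose the starting class, fix an integer $\Lambda$ with $Q^{\Lambda-1}\ge\min\{W,n\}$. The strategy $\mathsf{Commit}(s)$ finds the class $\ell'$ of the heaviest arrival in $[0,s]$, and accepts nothing if there is no such arrival. It then draws $j$ uniformly from $\{\ell'-2\Lambda+1,\dots,\ell'+\Lambda\}$ and runs $\mathsf{Sweep}(s,j)$.

**Lemma 3.3.** *Suppose that $|E|\le n$ and the spread is at most $W$. Let $E'$ be the union of the classes $\ell^*,\dots,\ell^*+\Lambda-1$. Then $w(E\setminus E')\le w_{\max}$. For $0<s\le T/4$, the expected weight $G(s)$ accepted by $\mathsf{Commit}(s)$ satisfies*
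$$G(s)\ge\frac{s\,a(s)}6\Big(\varphi'(s)-\frac{2w_{\max}}T\Big)-\mathrm{OPT}\cdot e^{-s|E'|/T},\qquad a(s)=\min\Big\{\frac1Q,\ \frac{T}{4s\Lambda}\Big\}.$$

Drawing $s$ with density proportional to $1/s$ therefore integrates $\varphi'$ over all scales. This is why guessing the scale does not cost a second factor $\log n$.

**Theorem 3.2.** *Let $n\ge2$. Let $Q\ge2$ be the least integer with $Q^{Q^2-1}\ge\min\{W,n\}$, and let $\Lambda=Q^2$. Draw $s\in[1/(8n),n]$ with density $1/(s\log(8n^2))$. Run $\mathsf{Commit}(s)$ with probability $1/17$, and $\mathsf{Single}(s)$ otherwise. Then for every $m\le n$,*
$$\rho_m\ge\frac{\log Q}{1785\,Q^2\log(8n^2)}.$$

### 3.3 Hardness

**Theorem 3.3.** *Let $h\ge1$ be an integer, let $M=4h$, and suppose that $W\ge M^{h-1}$. Every strategy satisfies*
$$\sum_{j\ge1}\ \max_{M^{h+j}\le m<M^{h+j+1}}\rho_m(\mathsf{Str},W)\le\frac{204}{h}.$$

The hard instances have mutually exclusive layers, one for each range of horizons. The first acceptance commits the strategy to a layer, and each layer is useful for only a few ranges.

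Within a layer there are $h$ weight levels, with random conflicts between them. An offline solution removes the lighter end of every conflict and collects from all levels. Online, accepting light candidates blocks almost all future heavy ones, so only a few levels are productive at a time. The bound holds even for strategies that know this random construction.

## 4. Full information and sample settings

We next ask how much is gained by knowing the distribution of $N$. The proofs for this section are in Appendix D.

**Theorem 4.1.** *For $n\ge256$ and every distribution $\mathbf p$ supported on $[\sqrt n,n]$,*
$$\frac{c}{\log n}\le V(\mathbf p,1)\le\frac{C\log\log n}{\log n},\qquad \frac{c\,\theta(\mathbf p)}{\log n}\le V(\mathbf p,\infty)\le\frac{C\,\theta(\mathbf p)(\log\log n)^2}{\log n}.$$
*Both lower bounds hold for every $\mathbf p$ supported on $[n]$. The last upper bound is attained, up to a constant, when $p_m\propto1/m$ on $[\sqrt n,n]$.*

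The upper bound for $W=1$ is that of Babaioff et al. (2007). The lower bound for $W=\infty$ uses a known-horizon guarantee of the order obtained by Rubinstein and Singla (2026), which we rederive from Lemma 3.3. The other two bounds are new.

For these priors, full information is thus worth at most $O(\log\log n)$ with 0/1 weights. With arbitrary weights it matters as much as for a single choice, up to $O((\log\log n)^2)$.

The bound $n$ itself can be replaced by one sample, or dropped at a small cost.

**Corollary 4.1.** *Fix $W\in[1,\infty]$.*

1. *There is a strategy that knows neither $\mathbf p$ nor $n$, receives one sample from $\mathbf p$ independent of $N$, and has expected ratio $\Omega(1/f(n,W))$ whenever $\mathbf p$ is supported on $[n]$, $n\ge2$.*
2. *For each $\epsilon>0$, there is a strategy with no information about $N$ such that $\rho_m=\Omega_\epsilon\big(1/(f(m,W)(\log\log m)^{1+\epsilon})\big)$ for all $m\ge16$.*

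## 5. Conclusion

We determined, up to constants, the optimal ratio of the downward-closed secretary problem when only an upper bound on the number of candidates is known. With 0/1 weights, the constraint and the unknown horizon together cost one logarithm. With arbitrary weights they cost nearly two.

Three questions remain. Theorem 4.1 leaves doubly logarithmic gaps for individual priors. Our strategies evaluate partition functions and take exponential time in general, so efficient versions for structured constraints would be useful. Finally, our analysis covers only additive objectives.

## Appendix A. Proof of results in Section 3.1

**Proof of Lemma 3.1.** By downward induction on $\ell$, the value $\Phi_\ell(S,A)$ is nondecreasing in $S$ and nonincreasing in $A$. The second statement uses that $\mathcal F$ is downward closed. Consequently, for $e\in S_\ell\setminus B$,
$$\text{the term of $B+e$ in (3) is at most $z_e$ times the term of $B$,} \tag{5}$$
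where infeasible sets have term zero.

*Part 1.* Monotonicity in $A$ gives
$$\Phi_\ell(S,A)\le\Phi_{\ell+1}(S,A)+\tau_\ell\sum_{e\in S_\ell}\log(1+z_e)\le\Phi_{\ell+1}(S,A)+w(S_\ell).$$
This proves the upper bound.

Let $O$ be an optimal feasible subset of $S$. We claim that $\Phi_\ell(S,A)\ge\log2\cdot w(O_{\ge\ell})$ for all $A\subseteq O_{<\ell}$. Restricting (3) to $B\subseteq O_\ell$ and using the claim for $\ell+1$,
$$\Phi_\ell(S,A)\ge\log2\cdot w(O_{\ge\ell+1})+\tau_\ell\sum_{e\in O_\ell}\log(1+z_e).$$
Since $\log(1+z)\ge z\log2$ on $[0,1]$, the claim follows by downward induction.

*Part 2.* Let $x(A)=\mathbb P[e\in I(S)\mid I_{<\ell}=A]$. By (5), $x(A)\le z_e/(1+z_e)\le\min\{z_e,1/2\}$. In particular, $\tau_\ell\pi_e(S)\le w_e$.

Put $D_i(A)=\Phi_i(S,A)-\Phi_i(S-e,A)$. The function $\Phi_{\ell+1}(S,\cdot)$ does not depend on $S_\ell$. Therefore
$$D_\ell(A)=-\tau_\ell\log(1-x(A))\le2\tau_\ell\,x(A).$$
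For $i<\ell$, equations (3) and (4) give
$$e^{-D_i(A)/\tau_i}=\mathbb E\big[e^{-D_{i+1}(A\cup I_i)/\tau_i}\ \big|\ I_{<i}=A\big],$$
where $I=I(S)$. By Jensen's inequality, $D_i(A)\le\mathbb E[D_{i+1}(A\cup I_i)\mid I_{<i}=A]$. Iterating from $i=\ell^*$,
$$\Phi(S)-\Phi(S-e)\le\mathbb E\,D_\ell(I_{<\ell})\le2\tau_\ell\,\pi_e(S).$$

*Part 3.* By (5), $\mu^\ell_{S+e}(J+e)\le z_e\,\mu^\ell_{S+e}(J)$. It remains to show that $\mu^\ell_{S+e}(J)\le\mu^\ell_S(J)$.

Let $d_i=\Phi_i(S+e,J_{<i})-\Phi_i(S,J_{<i})$. Then $d_i\ge0$ and $d_{\ell+1}=0$. Multiplying the probabilities (4) gives
$$\log\frac{\mu^\ell_{S+e}(J)}{\mu^\ell_S(J)}=\sum_{i=\ell^*}^{\ell}\frac{d_{i+1}-d_i}{\tau_i}=-\frac{d_{\ell^*}}{\tau_{\ell^*}}-\sum_{i=\ell^*+1}^{\ell}d_i\Big(\frac1{\tau_i}-\frac1{\tau_{i-1}}\Big)\le0,$$
because $\tau_i$ is decreasing. ∎

**Proof of Corollary 3.1.** The function $\varphi$ is a polynomial because $E$ is finite, and it is nondecreasing because $\Phi$ is. Its bounds follow from Lemma 3.1(1) and $\mathbb E\,\mathrm{OPT}(S^{(s)})\ge(s/T)\mathrm{OPT}$. Differentiating the product measure gives
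$$s\varphi'(s)=\mathbb E\sum_{e\in S^{(s)}}\big(\Phi(S^{(s)})-\Phi(S^{(s)}-e)\big).$$
The last two inequalities now follow from Lemma 3.1(2). ∎

## Appendix B. Proof of results in Section 3.2

**Proof of Lemma 3.2.** Call a class *complete* if it has a window that ends by time $T$. Let $P$ consist of the sample and of those candidates of complete classes that arrive in the window of their own class. Condition on $P$ and on the phases of its members.

A member of $P$ in a complete class then belongs to the sample with probability $s/(s+s/Q)=Q/(Q+1)$, independently of the others. All other members of $P$ belong to the sample. So the initial set $S$ has a conditional law $\nu$ satisfying
$$\nu(S+e)=Q\,\nu(S)$$
for every $e\in P\setminus S$ in a complete class.

The processing order in the windows of complete classes is now fixed. The membership of $e$ in $S$ does not change before the step that processes $e$. At that step, $e$ is therefore a sample candidate exactly when it lies in the current $S$. Hence each step is a Markov transition on the state $(S,J)$.

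We claim that after step 1 and throughout the window of a complete class $\ell$, the state has law $\nu(S)\mu^\ell_S(J)$. The initial state has law $\nu(S)\mu_S^{j-1}(J)$, and step 1 turns the law with index $\ell-1$ into the law with index $\ell$.

The step for a candidate $e$ moves mass only within the disjoint pairs $\{(S,J),(S+e,J+e)\}$, where $e\notin S$. Under the claimed law, the masses moved in the two directions are
$$\nu(S)\mu^\ell_S(J)\cdot\frac{\mu^\ell_{S+e}(J+e)}{z_e\,\mu^\ell_S(J)}\qquad\text{and}\qquad\nu(S+e)\mu^\ell_{S+e}(J+e)\cdot\frac1{Qz_e}.$$
They are equal, which proves the claim.

Summing the first expression over the pairs gives the probability that $e$ is accepted. By the second expression, this probability is $\mathbb E_{S\sim\nu}[\pi_e(S)]/(Qz_e)$. For $e\notin P$, both quantities are zero. After removing the conditioning, the sample has the law of $S^{(s)}$. Since $w_e/z_e=\tau_\ell$, multiplying by $w_e$ and summing over $e\in E_\ell$ gives $g_\ell(s)/Q$. ∎

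**Proof of Lemma 3.3.** A candidate outside $E'$ has weight at most $\tau_{\ell^*+\Lambda}<w_{\max}Q^{1-\Lambda}$. If $Q^{\Lambda-1}\ge W$, there is no such candidate. Otherwise $Q^{\Lambda-1}\ge n$. In both cases $w(E\setminus E')\le w_{\max}$. Corollary 3.1 then gives
$$\sum_{\ell=\ell^*}^{\ell^*+\Lambda-1}g_\ell(s)\ge\frac{s\varphi'(s)}2-\frac{s\,w_{\max}}T. \tag{6}$$

Let $\mathcal E$ be the event that a member of $E'$ arrives by time $s$. Then $\mathbb P[\mathcal E^c]\le e^{-s|E'|/T}$. Given any stamps for which $\mathcal E$ holds, each $j$ with $|j-\ell^*|<\Lambda$ is chosen with probability $1/(3\Lambda)$. Let $X_j\in[0,\mathrm{OPT}]$ be the weight that $\mathsf{Sweep}(s,j)$ would accept. Then
$$G(s)\ge\frac1{3\Lambda}\sum_{|j-\ell^*|<\Lambda}\mathbb E[X_j\mathbf 1_{\mathcal E}]\ge\frac1{3\Lambda}\sum_{|j-\ell^*|<\Lambda}\mathbb E[X_j]-\mathrm{OPT}\cdot e^{-s|E'|/T}.$$

Since $s\le T/4$, the number of windows that end by time $T$ is
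$$k=\lfloor(T-2s)Q/s\rfloor\ge\frac{TQ}{4s}.$$
Each class $\ell$ in (6) is complete for every $j$ with $\ell-\min\{k,\Lambda\}<j\le\ell$, and all these $j$ appear in the sum. By Lemma 3.2, the coefficient of $g_\ell(s)$ in the lower bound is at least $\min\{k,\Lambda\}/(3\Lambda Q)\ge a(s)/3$. Now apply (6). ∎

**Proof of Theorem 3.2.** Condition on a value $T\in[1/2,4n]$, and let $L=\log(8n^2)$. For $\beta\ge1$, put $s_1=\min\{T/4,\ \beta T/|E'|\}$. Since $w(E)\le(|E'|+1)w_{\max}$, Corollary 3.1 gives
$$\varphi(s_1)\le2\beta\,w_{\max}. \tag{7}$$

The function $a$ is nonincreasing, so on $[0,T/4]$ it is a nonnegative mixture of indicators of initial intervals. Using $\varphi(0)=0$, the lower bound on $\varphi$, and $\Lambda=Q^2$,
$$\int_0^{T/4}a\varphi'\,ds\ge\frac{\log2\cdot\mathrm{OPT}}T\int_0^{T/4}a\,ds=\log2\cdot\mathrm{OPT}\cdot\frac{1+\log Q}{4Q^2}. \tag{8}$$
We also have $\int_{s_1}^{T/4}e^{-s|E'|/T}\,ds/s\le e^{-\beta}$.

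The interval $[s_1,T/4]$ lies in $[1/(8n),n]$. Combine Lemma 3.3 with (7), (8), $a\le1/Q$ and $\log2/24>1/35$. The expected weight $\bar G$ accepted by $\mathsf{Commit}(s)$, for the random $s$, then satisfies
$$L\bar G\ge\int_{s_1}^{T/4}G(s)\frac{ds}s\ge\frac{1+\log Q}{35Q^2}\,\mathrm{OPT}-\frac{2\beta+1/2}{6Q}\,w_{\max}-e^{-\beta}\,\mathrm{OPT}.$$
Take $\beta=\log(35Q^2)$. Then $2\beta+1/2\le6Q$ for all $Q\ge2$, so
$$L\bar G\ge\frac{\log Q}{35Q^2}\,\mathrm{OPT}-w_{\max}.$$

The scale $s$ lies in $[T/8,T/4]$ with probability $\log2/L$. By (2), $\mathsf{Single}(s)$ earns at least $\frac7{64}\log2\cdot w_{\max}/L\ge w_{\max}/(16L)$. In the mixture the $w_{\max}$ terms cancel, leaving at least $\mathrm{OPT}\log Q/(595\,Q^2L)$. Inequality (1) completes the proof. ∎

## Appendix C. Proof of Theorems 3.3 and 3.1

**Proof of Theorem 3.3.** For $i\ge0$, let
$$r_i=2^{-i-1}M^{-h},\qquad t_i=M^{h+i+1}.$$
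Note that $r_it_i\ge1$.

*The instance.* Generate an infinite sequence of candidates with independent types. A candidate has layer $i\ge1$ and level $\ell\in[h]$ with probability $q_{i\ell}=r_iM^\ell$, and its weight is then $M^{-\ell}$. These probabilities sum to less than one. With the remaining probability, the candidate has weight zero and belongs to no feasible set. Each level of layer $i$ thus supplies expected weight $r_i$ per arrival. The spread is at most $M^{h-1}$.

Two candidates in the same layer $i$, with levels $\ell<\ell'$, *conflict* with probability
$$c_{i\ell}=\frac1{M\,t_i\,q_{i\ell}}\le1,$$
independently over pairs. A set is feasible if it lies in one layer $i$, contains no conflict, and has weight at most $5hr_it_i$. This family is downward closed.

Let $\mathrm{OPT}_m$ and $\mathrm{ALG}_m$ refer to the first $m$ candidates. Their types and conflicts are exchangeable, so presenting them in this order has the same law as presenting them in a uniformly random order. Hence
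$$\rho_m\le\mathbb E[\mathrm{ALG}_m]\big/\mathbb E[\mathrm{OPT}_m].$$
Fix $j\ge1$ and $m\in[t_{j-1},t_j)$.

*The offline value.* If the layer-$j$ arrivals have total weight at most $5hr_jt_j$, select those that have no conflict with a heavier arrival. Otherwise select nothing. The selected set is feasible.

Condition on a given arrival having a given level in layer $j$. Its expected number of conflicts with heavier arrivals is at most $\sum_\ell mq_{j\ell}c_{j\ell}\le h/M=1/4$. By Markov's inequality, the other layer-$j$ arrivals weigh more than $4hr_jt_j$ with probability at most $1/4$. Its own weight is at most $1\le hr_jt_j$. It is therefore selected with probability at least $1/2$, and
$$\mathbb E[\mathrm{OPT}_m]\ge h\,r_j\,m/2. \tag{9}$$

*The online value.* Let $\alpha_i$ be the probability that the strategy, run on the infinite sequence, makes its first acceptance in layer $i$. These numbers do not depend on $m$, and $\sum_i\alpha_i\le1$. Put $\gamma(d)=(|d|+7)2^{-|d|}$. We show that the expected weight accepted from layer $i$ during the first $m$ arrivals is at most
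$$\alpha_i\big(1+4\gamma(i-j)\,r_jm\big). \tag{10}$$

Suppose first that $d=j-i\ge2$. Then $r_i=2^dr_j$ and $t_i\le mM^{1-d}$. The capacity of layer $i$ satisfies
$$5hr_it_i\le\tfrac54\,2^dM^{2-d}\,r_jm\le20\cdot2^{-d}\,r_jm,$$
which gives (10).

Now suppose that $i\ge j-1$, and let $D=i-j+4$. Give level $\ell$ of layer $i$ a quota $k_\ell=\lceil mq_{i\ell}/h\rceil$. Call the level *active* once $k_\ell$ of its candidates have been accepted. The acceptances within the quotas have total weight at most
$$\sum_{\ell=1}^h k_\ell M^{-\ell}\le r_im+1.$$

Every other acceptance occurs at a level that is already active. Consider a history with an active level, and let $\ell'$ be the largest one. For $\ell\le\ell'-D$, the inequality $m/t_i\ge M^{-(i-j+1)}$ gives
$$k_{\ell'}c_{i\ell}\ge\frac{m\,M^D}{h\,M\,t_i}\ge\frac{M^2}h=16h.$$
The type of the next arrival is independent of the history, and its conflicts are drawn afresh. If it has level $\ell\le\ell'-D$ in layer $i$, it can be accepted with probability at most $(1-c_{i\ell})^{k_{\ell'}}\le e^{-16h}\le1/h$. These levels together contribute expected weight at most $r_i$. There are at most $D$ other active levels, and each contributes at most $r_i$.

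So an arrival adds expected weight at most $(D+1)r_i$ at active levels. It adds nothing at such levels unless the strategy has already chosen layer $i$, an event of probability at most $\alpha_i$. The expected weight from layer $i$ is therefore at most
$$\alpha_i\big(1+(D+2)r_im\big)=\alpha_i\big(1+(i-j+6)2^{j-i}\,r_jm\big),$$
which again gives (10).

*Summation.* We have $r_jm\ge r_jt_{j-1}\ge2^{j-1}$. By (9) and (10), every $m\in[t_{j-1},t_j)$ satisfies
$$h\,\rho_m\le2^{2-j}+8\sum_i\alpha_i\,\gamma(i-j).$$
Since $\sum_{d\in\mathbb Z}\gamma(d)=25$, the right side sums over $j\ge1$ to at most $4+200$. ∎

**Proof of Theorem 3.1.** Let $x=\min\{W,n\}$. In Theorem 3.2, the minimality of $Q$ gives $Q^2\log Q=O(\log\bar x)$. Hence $Q^2/\log Q=O(\psi(x))$, which proves the lower bound.

For the upper bound we may assume $n\ge256$. Let $h$ be the largest integer with
$$(4h)^{h-1}\le W\qquad\text{and}\qquad(4h)^{h+1}\le\sqrt n.$$
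The value $h=1$ satisfies both conditions. Let $M=4h$. At least $\log_Mn-h-1\ge\frac12\log_Mn$ indices $j\ge1$ have $M^{h+j}\le n$. By Theorem 3.3,
$$V(n,W)\le\frac{408\log M}{h\log n}.$$
The maximality of $h$ gives $x<(4h+4)^{2h+4}$, so $\log\bar x=O(h\log M)$. Therefore
$$\psi(x)=O(h/\log M), \tag{11}$$
which proves the upper bound. ∎

## Appendix D. Proof of results in Section 4

**Proof of Theorem 4.1.** *The case $W=1$.* We have $V(\mathbf p,1)\ge V(n,1)\ge c/\log n$. Babaioff et al. (2007) show that for every large $m$, even when $m$ is known, no strategy has ratio above $C\log\log m/\log m$ on all downward-closed instances with $m$ candidates and 0/1 weights. Applying this to each $m\in[\sqrt n,n]$ gives the upper bound.

*Upper bound for $W=\infty$.* Choose $h$ and $M$ as in the proof of Theorem 3.1. Since $M^{h+1}\le\sqrt n$, the ranges in Theorem 3.3 cover the support of $\mathbf p$. For every integer $t\ge1$, we have $\mathbb P[t\le N<2t]\le2\theta(\mathbf p)$. Each range therefore has probability at most $2\theta(\mathbf p)\lceil\log_2M\rceil$. By Theorem 3.3 and (11),
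$$V(\mathbf p,\infty)\le\frac{408\,\theta(\mathbf p)\lceil\log_2M\rceil}{h}=O\Big(\frac{\theta(\mathbf p)}{\psi(n)}\Big).$$
If $p_m\propto1/m$ on $[\sqrt n,n]$, then $\theta(\mathbf p)=O(1/\log n)$. Since $V(\mathbf p,\infty)\ge V(n,\infty)$, Theorem 3.1 shows that the bound is attained up to a constant.

*Lower bound for $W=\infty$.* Suppose first that the number of candidates is known and is at most $n$. The strategy can then generate stamps with $T=1$ by sorting independent uniform variables.

Take $Q=2$ and $\Lambda=1+\lceil\log_2n\rceil$. The function $1/(s\,a(s))=\max\{2/s,4\Lambda\}$ has integral at most $3\Lambda$ over $[1/(4n),1/4]$. Run $\mathsf{Commit}(s)$ with $s$ drawn from the density $1/(3\Lambda s\,a(s))$ on this interval, and accept nothing with the remaining probability.

Let $\beta=\log(208\Lambda)$ and $s_1=\min\{1/4,\beta/|E'|\}$. Integrating Lemma 3.3 over $[s_1,1/4]$ and using (7), the expected weight is at least
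$$\frac{\varphi(1/4)-(2\beta+\frac12)w_{\max}}{18\Lambda}-e^{-\beta}\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}{208\Lambda}-w_{\max}.$$
By (2), $\mathsf{Single}(1/2)$ earns at least $w_{\max}/4$. Mixing the two strategies with probabilities $1/5$ and $4/5$ gives ratio $1/(1040\Lambda)$.

Now let $N\sim\mathbf p$, and let $t$ attain the maximum in $\theta(\mathbf p)$. Run this strategy with horizon $t$, and reject all later arrivals. If $N=m\ge t$, the first $t$ arrivals form a uniform $t$-subset in uniform order, whose expected optimum is at least $(t/m)\mathrm{OPT}$. Averaging over $m$ gives $V(\mathbf p,\infty)\ge\theta(\mathbf p)/(1040\Lambda)$. ∎

**Proof of Corollary 4.1.** For the first part, let $N'$ be the sample and use Theorem 3.2 with the bound $n'=\max\{N',2\}$. By symmetry, $\mathbb P[N\le N']\ge1/2$. Also $f(n',W)=O(f(n,W))$.

For the second part, use the bound $2^{2^k}$ with probability proportional to $k^{-1-\epsilon}$, for $k\ge1$. Given $m$, the least $k$ with $2^{2^k}\ge m$ satisfies $2^{2^k}\le m^2$ and $k=O(\log\log m)$. Since $f(m^2,W)=O(f(m,W))$, the claim follows. ∎
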